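# Learning Multiclass Classifiers Under Noisy Bandit Feedback Without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification with $K$ classes when the bandit feedback is flipped with unknown probabilities. These may depend on the predicted label, the true label and the instance. We give one algorithm that runs in polynomial time, handles adversarial sequences, and is told nothing about the noise or the margin. On separable data, with any well-conditioned $K\times K$ noise matrix that favours the correct label, it makes $O(T^{2/3}\log T)$ mistakes and recovers the matrix. The leading constant is dimension-free and quasi-polynomial jointly in $K$, the inverse margin and the conditioning. It is polynomial when the flip rates depend only on the predicted label. If the matrix is an unknown affine function of the instance with bounded condition number, the mistake rate falls below any $\varepsilon$ after quasi-polynomially many rounds. The proof shows that any forecast of the feedback that passes polynomial tests of logarithmic degree must be accurate.

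## 1 Introduction

In bandit multiclass classification, the learner predicts a label and is told only whether it was right. A recommender that observes clicks is the usual example. The Banditron [1] makes $O(\sqrt T)$ mistakes on data separable with a margin. Beygelzimer et al. [2] obtain a bound free of $T$, which is exponential in $K$ or in a power of the inverse margin. Both assume correct feedback.

Agarwal and Manwani [3] let the feedback be flipped at two rates $\rho_0,\rho_1$. Given these rates, their algorithm RCNBF removes the bias as in [4] and makes $O(T^{2/3})$ mistakes at constant noise. For unknown rates they propose RCINE, which follows [5]. It fits the feedback probabilities, locates a "perfect example" of each class, and reads off the rates there. RCINE has no mistake bound. Its justification assumes that the fit is accurate, and on separable data an accurate fit already contains the classifier.

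Two unknown numbers could be guessed from a grid, but realistic noise has many more. Bots promote particular items, some items attract clicks meant for others, and some users click more carelessly than others. A grid over such models has exponential size. Li et al. [6] identify a noise matrix without perfect examples, but only at the global optimum of a nonconvex problem, given enough i.i.d. data.

Some assumptions are to be expected. Without a margin, a singular noise matrix makes even three classes hard for statistical query algorithms, although the matrix is known [7]. Arbitrary dependence of the noise on the instance is cryptographically hard for two classes [8].

Our learner does not estimate the noise first. It forecasts the click probabilities and keeps its errors uncorrelated with a fixed space of tests. This step is defensive forecasting [9], in the randomized vector form of Farina and Perdomo [10], with importance weights added. Noarov and Roth [11] use defensive forecasting for binary boosting.

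The new part is the proof that these tests force accuracy. The obvious argument would confine the forecast to the simplex spanned by the columns of the noise matrix. This asks for calibration along unknown directions. The known method for that costs $K^{O(1/\alpha)}$ at accuracy $\alpha$, and auditing it in time polynomial in $K$ and $1/\alpha$ is conditionally impossible [12]. We avoid this step, using the sign polynomials of Newman [13] and Beigel, Reingold and Spielman [14]. Klivans and Servedio [15] applied these polynomials to margin learning.

**Key contributions.**

1. For a well-conditioned unknown noise matrix, we prove a mistake bound with the same power of $T$ as RCNBF and a quasi-polynomial constant. The noise need not be small. To our knowledge, the routes available before are exponential in $K$ or in a power of the inverse margin.
2. The same algorithm attains a vanishing mistake rate under unknown instance-dependent noise that is affine in the instance.
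3. For $2K$ unknown rates depending on the predicted label, the constant is polynomial. This gives an end-to-end guarantee in the model of [3].

## 2 Multiclass Classification

Let $K,T\ge2$. Instances $x\in\mathbb R^d$ satisfy $\|x\|\le1$, and labels lie in $[K]$. A matrix $W$ with rows $w_1,\dots,w_K$ has hinge loss
$$L_H(W,(x,y))=\max_{j\ne y}\,[1-\langle w_y-w_j,x\rangle]_+ .$$
Fix any $W^*$ with $\|W^*\|_F^2\le D$, where $D\ge1$, and put $R_H=\sum_{t\le T}L_H(W^*,(x^t,y^t))$. Separable data have $R_H=0$. Norms are Euclidean or spectral unless marked otherwise. Running times count real arithmetic operations, including exponentials.

### Online Multiclass Classification: Bandit Feedback Case

In round $t$ an adversary, who sees the earlier rounds, chooses $(x^t,y^t)$. The learner sees $x^t$, predicts $\tilde y^t$ and receives a bit $f^t$. Without noise, $f^t=\mathbb I[\tilde y^t=y^t]$. Mistakes are always counted against the true labels:
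$$M=\sum_{t\le T}\mathbb I[\tilde y^t\ne y^t].$$

## 3 Learning Using Noisy Bandit Feedback with Unknown Rates

If the learner predicts $a$ on the example $(x,y)$, then, given everything so far, the feedback is $1$ with probability $\Theta_{ay}(x)$. The function $\Theta$ is fixed in advance and unknown. Write $\theta_y(x)\in[0,1]^K$ for its $y$th column. We consider three models. Conditions involving $x$ need hold only at instances that the adversary may present.

**(A) Rates depending on the predicted label.** Here $\Theta_{ay}=\rho_0(a)+\beta_a\mathbb I[a=y]$, where $\beta_a=1-\rho_0(a)-\rho_1(a)\ge\sigma>0$.

**(B) Rates depending on both labels.** Here $\Theta$ is any constant matrix with $\|\Theta v\|\ge\sigma\|v\|$ for all $v\perp\mathbf 1$.

**(C) Rates depending on both labels and the instance.** Every entry has the form $\alpha+\langle b,x\rangle$ with $|\alpha|+\|b\|\le D$. Also $\sigma\|v\|\le\|\Theta(x)v\|\le\kappa\sigma\|v\|$ for all $v\perp\mathbf 1$.

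Let $N_0=KD(1+1/\sigma)$. To bound mistakes we assume that the correct label is the likeliest to be clicked:
$$\Theta_{yy}(x)-\Theta_{ay}(x)\ge\Delta>0\qquad(a\ne y).$$
Some such condition is needed, because renaming the true classes does not change the feedback. The model of [3] is (A) with $\sigma=\Delta=1-\rho_0-\rho_1$.

### Proposed Approach

The learner forms a forecast $q^t\in[0,1]^K$ of $\theta^t:=\theta_{y^t}(x^t)$. Let $\ell=\lceil\log_2T\rceil$ and $\mathcal S=\{2^{-l}\sqrt K:0\le l\le\ell\}$. Define the kernel
$$
k\big((q,x),(q',x')\big)=e^{\langle x,x'\rangle+\langle q,q'\rangle/K}
+\sum_{s\in\mathcal S}e^{\langle x,x'\rangle-\|q-q'\|^2/(2s^2)}
+\sum_{a=1}^K\sum_{l=0}^{\ell}\mathbb I\big[\lfloor2^lq_a\rfloor=\lfloor2^lq'_a\rfloor\big].
\tag{1}
$$
It is bounded by $\Lambda=e^2+(e+K)(\ell+1)$. Let $\mathcal H$ be its reproducing kernel Hilbert space. A *test* is an element $G\in\mathcal H^K$, with norm given by $\|G\|_{\mathcal H}^2=\sum_a\|G_a\|_{\mathcal H}^2$.

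> **Algorithm 1: Calibrated Classifier for Unknown Noise (CCUN)**
>
> **Input:** $T$ and $\gamma\in(0,1]$.
> **Initialize:** $S^1=0\in\mathcal H^K$, $\Gamma=\Lambda TK/\gamma$, $n_0=\lceil K\Gamma^2\rceil$.
>
> For $t=1,\dots,T$:
> 1. Receive $x^t$ and set $q^{(1)}=0$. For $j\le n_0$, let $q^{(j+1)}$ be the projection of $q^{(j)}+\Gamma^{-2}S^t(q^{(j)},x^t)$ onto $[0,1]^K$.
> 2. Draw $q^t$ uniformly from $q^{(1)},\dots,q^{(n_0)}$. Set $\hat y^t=\arg\max_aq^t_a$.
> 3. Predict $\tilde y^t\sim P^t$, where $P^t(a)=(1-\gamma)\mathbb I[a=\hat y^t]+\gamma/K$. Receive $f^t$.
> 4. Set $h^t=(f^t-q^t_{\tilde y^t})\,e_{\tilde y^t}/P^t(\tilde y^t)$.
> 5. Update $S^{t+1}=S^t+k(\cdot,(q^t,x^t))\,h^t$.

The function $S^t$ is stored as a list of $t-1$ terms, so the running time is polynomial in $d,K,T,1/\gamma$. All proofs are in the appendix.

**Lemma 1.** *Condition on the earlier rounds and on $(x^t,y^t)$. Then*
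$$\mathbb E[h^t\mid q^t]=\theta^t-q^t,\qquad \mathbb E\|h^t\|^2\le K^2/\gamma,\qquad \mathbb E\langle S^t(q^t,x^t),\theta^t-q^t\rangle\le1 .$$

**Lemma 2.** *For every fixed test $G$,*
$$\mathbb E\sum_{t\le T}\langle G(q^t,x^t),\theta^t-q^t\rangle\le\|G\|_{\mathcal H}\,K\sqrt{2\Lambda T/\gamma}.$$

### Mistake Bound Analysis of CCUN

We want a test whose term in Lemma 2 dominates $\|\theta^t-q^t\|^2$. It may depend on $\Theta$ and $W^*$, since the algorithm never uses it.

Here is the idea. Write $q=\Theta p$ with $\sum_ip_i=1$. It suffices to show that the products $p_ip_j$, $i\ne j$, are small. Let $\tau$ be the score difference between classes $i$ and $j$, with margin $\eta$. If $p$ were the indicator vector of the true class, the four numbers
$$p_i,\qquad p_j,\qquad p_i(\tau-\eta),\qquad p_j(-\tau-\eta)$$
would all be nonnegative. If $p_ip_j\ne0$, at least one is negative. A rational function of logarithmic degree detects this, and clearing its positive denominator gives a polynomial test.

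**Lemma 3.** *Let $N$ be a sufficiently large power of two. There are polynomials $A,B$ in $(u,v,\tau)$, divisible by $uv$, of degree $O(\log N)$ and with absolute coefficients summing to $N^{O(\log N)}$, with the following properties.*

*(a) For all real $u,v$, we have $A\ge0$ when $\tau\ge1/N$, and $B\ge0$ when $\tau\le-1/N$.*

*(b) On $[-1,1]^3$, the function $\Psi=-(uA+vB)-N^{-13}(|A|+|B|)$ satisfies $\Psi\ge-N^{-20}(uv)^2$. If moreover $|uv|\ge N^{-9}$, then $\Psi\ge1$.*

The term $N^{-13}(|A|+|B|)$ lets us replace the inverse of $\Theta(x)$ by a polynomial in model (C). In model (B), the Gaussian terms of (1) let us repeat the test at every scale around every unknown column. This keeps the degree independent of $T$. The resulting parameters are as follows.

| Model | $\varepsilon$ | $C$ |
|---|---|---|
| (A) | $0$ | $N_0^{O(1)}$ |
| (B) | $0$ | $\exp(O(\log^2N_0))$ |
| (C) | any value in $(0,1)$ | $\exp(O(\kappa^2\log^3(N_0/\varepsilon)))$ |

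**Lemma 4.** *In each model there is a test $G$ with $\|G\|_{\mathcal H}\le C\sqrt{\log T}$ such that*
$$\langle G(q,x),\theta_y(x)-q\rangle\ge\|\theta_y(x)-q\|^2-\varepsilon-C/T$$
*for all $q\in[0,1]^K$ and all examples with $L_H(W^*,(x,y))\le1/2$.*

**Theorem 5 (Mistake Bound).** *Run CCUN with $\gamma=T^{-1/3}$ and let $\mathcal E=\sum_t\|q^t-\theta^t\|^2$. With $\varepsilon$ and $C$ as in the table,*
$$\mathbb E[\mathcal E]\le\varepsilon T+C\big(T^{2/3}+\mathbb E[R_H]\big)\log T,
\qquad
\mathbb E[M]\le T^{2/3}+\frac{2}{\Delta^2}\,\mathbb E[\mathcal E].$$
*The first inequality does not require $\Delta>0$.*

**Corollary 5.1 (Constant Rates).** *On separable data, CCUN makes $O(C\Delta^{-2}T^{2/3}\log T)$ expected mistakes. The constant $C$ is polynomial in model (A) and is $N_0^{O(\log N_0)}$ in model (B).*

**Corollary 5.2 (Instance-Dependent Rates).** *On separable data in model (C), $\mathbb E[M]\le\varepsilon T$ for all $T\ge T_0$, where $T_0=\exp(O(\kappa^2\log^3(N_0/(\varepsilon\Delta))))$.*

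**Corollary 5.3 (Full Information Case).** *Suppose the learner instead sees a noisy label with distribution $\theta^t$. A variant of CCUN then satisfies Theorem 5 with $\sqrt T$ in place of $T^{2/3}$. If $\Theta$ is affine as in (C) and $\Theta_{yy}(x)\ge1-\rho>1/2$, no assumption on $\sigma$ or $\kappa$ is needed, and*
$$C=\exp\!\Big(O\Big(\tfrac1{1-2\rho}\log^3\tfrac{KD}{\varepsilon(1-2\rho)}\Big)\Big).$$

### Noise Rate Estimation

In models (A) and (B), let $\hat\theta_j$ be the average of $q^t$ over the rounds with $\hat y^t=j$, or $0$ if there are none. Let $T_j$ be the number of rounds with $y^t=j$.

**Theorem 6.** $\ \mathbb E\sum_jT_j\|\hat\theta_j-\theta_j\|^2\le(1+4K/\Delta^2)\,\mathbb E[\mathcal E]$.

On separable data, the rates of every class with positive frequency are therefore estimated consistently. No perfect example has to be located.

## 4 Conclusion and Future Work

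A multiclass linear classifier can be learned from noisy bandit feedback with no knowledge of the noise, even when the noise has $K^2(d+1)$ parameters. The results are theoretical, and we report no experiments.

Three questions remain open. We do not know whether the constant in model (B) can be made polynomial. In model (C) our bound is $o(T)$ but not $O(T^{1-c})$. Finally, the coefficient of $R_H$ is much larger than in the known-rate bound of [3].

## References

[1] S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML 2008.

[2] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML 2019.

[3] M. Agarwal, N. Manwani. Learning multiclass classifier under noisy bandit feedback. arXiv:2006.03545.

[4] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NIPS 2013.

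[5] G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR 2017.

[6] X. Li, T. Liu, B. Han, G. Niu, M. Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML 2021.

[7] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

[8] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

[9] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[10] G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390.

[11] G. Noarov, A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554.

[12] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821.

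[13] D. Newman. Rational approximation to $|x|$. Michigan Math. J., 1964.

[14] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. JCSS, 1995.

[15] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Given $q^t$, coordinate $a$ of $h^t$ has mean $\theta^t_a-q^t_a$. Also $\mathbb E[\|h^t\|^2\mid q^t]\le\sum_a1/P^t(a)\le K^2/\gamma$.

Since $\|h^t\|\le K/\gamma$, we always have $\|S^t(q,x)\|\le\Gamma$. Projection onto the cube does not increase the distance to $\theta^t$, so
$$\|q^{(j+1)}-\theta^t\|^2\le\|q^{(j)}-\theta^t\|^2-2\Gamma^{-2}\langle S^t(q^{(j)},x^t),\theta^t-q^{(j)}\rangle+\Gamma^{-2}.$$
Summing over $j\le n_0$ shows that the average inner product is at most $K\Gamma^2/(2n_0)+1/2\le1$. ∎

### A.2 Proof of Lemma 2

By the reproducing property,
$$\|S^{t+1}\|_{\mathcal H}^2\le\|S^t\|_{\mathcal H}^2+2\langle S^t(q^t,x^t),h^t\rangle+\Lambda\|h^t\|^2 .$$
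Lemma 1 gives $\mathbb E\|S^{T+1}\|_{\mathcal H}^2\le T(2+\Lambda K^2/\gamma)\le2\Lambda K^2T/\gamma$. It also shows that the left side of Lemma 2 equals $\mathbb E\langle G,S^{T+1}\rangle_{\mathcal H}$. Apply the Cauchy–Schwarz and Jensen inequalities. ∎

### A.3 Proof of Lemma 3

**A rational function.** Write $N=2^b$ with $b\ge7$. Put $n=12b-1$ and $\delta=2^{-n-1}=N^{-12}$. Define
$$Q(\lambda)=\prod_{l=0}^n(\lambda-2^{-l})^2,\qquad V(\lambda)=\lambda\big(Q(-\lambda)-Q(\lambda)\big)+8\delta Q(0),\qquad\varphi(\lambda)=\frac{\lambda Q(\lambda)}{V(\lambda)}.$$
For $\lambda\ge0$ we have $Q(-\lambda)\ge Q(\lambda)$, factor by factor. Since $V$ is even, on all of $\mathbb R$
$$V\ge8\delta Q(0)=2^{3-(n+1)^2}\ge2N^{-144b}.$$
For $\lambda\in[\delta,1]$ we have $Q(-\lambda)\ge9Q(\lambda)$, from the factor with $2^{-l-1}\le\lambda\le2^{-l}$. We claim that on $[-1,1]$
$$\varphi\le\tfrac18,\qquad\varphi(\lambda)\le-\tfrac12\ \text{ if }\lambda\le-8\delta,\qquad Q/V\le2/\delta.\tag{2}$$

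- On $[\delta,1]$, we have $V\ge8\lambda Q$.
- On $[0,\delta]$, we have $Q\le Q(0)\le V/(8\delta)$.
- On $[-\delta,0]$, we have $\varphi\le0$ and $Q\le Q(0)\prod_l(1+2^l\delta)^2\le e^2Q(0)\le V/\delta$.
- On $[-1,-\delta]$, we have $\varphi\le0$ and $V\ge\frac89|\lambda|Q$. If also $\lambda\le-8\delta$, then $Q\ge Q(0)$ gives $V\le2|\lambda|Q$.

These four cases prove (2).

**The polynomials.** Let $c=300b$ and $Z=N^{18c+576b}$. Put $\tau_\pm=(\pm\tau-1/N)/2$ and
$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(u,\ v,\ u\tau_+,\ v\tau_-).$$
Define
$$\Omega=Z(uv)^{2c}\prod_{l=1}^4V(\lambda_l),\qquad C_l=\Omega\,\frac{Q(\lambda_l)}{V(\lambda_l)},\qquad A=C_1+\tau_+C_3,\qquad B=C_2+\tau_-C_4 .$$
Each $C_l$ is a polynomial that is nonnegative everywhere. This proves (a).

The degrees are $O(b)$. The absolute coefficient sums of $Q$, $V$ and $\lambda_l$ are at most $4e^2<30$, $61$ and $1$ respectively. Hence those of $A$ and $B$ are at most $2\cdot30\cdot61^3Z\le2^{24}Z=N^{O(\log N)}$.

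**Property (b).** Suppose first that $|uv|\ge N^{-10}$, so that $|u|,|v|\ge N^{-10}$. If $u$ or $v$ is negative, then $\lambda_1$ or $\lambda_2$ is at most $-8\delta$. Otherwise, since $\min(\tau_+,\tau_-)\le-1/(2N)$, one of $\lambda_3,\lambda_4$ is at most $-N^{-11}/2\le-8\delta$. By (2),
$$uA+vB=\Omega\sum_l\varphi(\lambda_l)\le-\Omega/8,\qquad|A|+|B|\le8\Omega/\delta .$$
Thus $\Psi\ge\Omega(1/8-8/N)\ge\Omega/16\ge0$. If $|uv|\ge N^{-9}$, then $\Omega/16\ge ZN^{-18c}N^{-576b}=1$.

If instead $|uv|<N^{-10}$, then
$$|\Psi|\le2^{26}Z(uv)^{2c}\le2^{26}N^{20-24b}(uv)^2\le N^{-20}(uv)^2 .\qquad∎$$

### A.4 Proof of Lemma 4

Let $N$ be the least power of two that exceeds $3N_0$, a large absolute constant and, in model (C), $1/\varepsilon$. Then $N\ge\max\{K,D,\sqrt{8D},1+\sqrt K/\sigma\}$.

Fix an example $(x,y)$ with hinge loss at most $1/2$, and put $\tau_{ij}=2\langle w^*_i-w^*_j,x\rangle/N$ for $i\ne j$. Then $|\tau_{ij}|\le1$. Moreover $\tau_{ij}\ge1/N$ if $y=i$, and $\tau_{ij}\le-1/N$ if $y=j$.

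For constant $\Theta$, define the windows
$$\omega_{is}(q)=e^{-\|q-\theta_i\|^2/(2s^2)}\qquad(i\in[K],\ s\in\mathcal S).$$
Let $s_0=\min\mathcal S\le\sqrt K/T$. If $\varrho=\|q-\theta_i\|\ge s_0$, some $s\in\mathcal S$ satisfies
$$\varrho\le s<2\varrho,\qquad\omega_{is}(q)\ge1/2 .\tag{3}$$

#### Norms

For a sum of kernels, the squared norm of a sum of functions is at most the sum of their squared norms in the separate spaces.

Give the affine form $\alpha+\langle b,\cdot\rangle$ the *weight* $|\alpha|+\|b\|$. Multiply weights in products and add them in sums. The kernel $e^{\langle z,z'\rangle}$ has features $z^{\otimes l}/\sqrt{l!}$, so $\prod_{i\le l}\langle b_i,z\rangle$ has norm at most $\sqrt{l!}\prod_i\|b_i\|$. After expanding, a sum of products of at most $L$ affine forms, of total weight $w$, has norm at most $\sqrt{L!}\,w$.

This bound applies to polynomials in $(q/\sqrt K,x)$ through the first term of (1). It also applies to $\omega_{is}$ times a polynomial in $(z,x)$, where $z=(q-\theta_i)/s$. Indeed, the term of scale $s$ in (1) equals
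$$\omega_{is}(q)\,\omega_{is}(q')\,e^{\langle z,z'\rangle+\langle x,x'\rangle}.$$

Finally, if $\bar\rho\in[0,1)$ is a multiple of $2^{-\ell}$, then $\mathbb I[q_a<\bar\rho]$ is a sum of at most $\ell$ distinct dyadic indicators. Its norm is at most $\sqrt\ell$.

#### Model (A)

Put $p_j=(q_j-\rho_0(j))/\beta_j$ and $\nu=1-\sum_jp_j$. The function $\nu$ is affine, vanishes at every $\theta_i$, and has gradient of norm at most $N$. Round $\rho_0(j)$ down to a multiple $\bar\rho_j$ of $2^{-\ell}$. Let $G_j=4\sqrt K\,g_j/\beta_j$, where
$$g_j=2\langle w_j^*,x\rangle+(N+1)\,\mathbb I[q_j<\bar\rho_j]+4(N+1)^2\sum_{i,s}\omega_{is}\frac{\nu}{s}.$$
Since $\nu/s$ is linear in $z$, we have $\|G\|_{\mathcal H}\le N^{O(1)}\sqrt{\log T}$. Also $\langle G,\theta_y-q\rangle=4\sqrt K\langle g,e_y-p\rangle$.

The first term of $g$ contributes
$$2\langle w_y^*,x\rangle\nu+\sum_{j\ne y}N\tau_{yj}\,p_j$$
to $\langle g,e_y-p\rangle$, and $1\le N\tau_{yj}\le N$. The second term is active only when $p_j<0$. It then contributes at least $(N+1)|p_j|$. If $p_j<0$ and the term is inactive, then $|p_j|\le N/T$.

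Let $\xi=\sum_{j\ne y}|p_j|$ and $\varrho=\|q-\theta_y\|$. Then $\varrho\le\|p-e_y\|_1\le2\xi+|\nu|$. So the first two terms contribute at least
$$\xi-N|\nu|-N^{O(1)}/T\ \ge\ \varrho/2-(N+1)|\nu|-N^{O(1)}/T .$$

The third term contributes $4(N+1)^2\sum_{i,s}\omega_{is}\nu^2/s\ge0$. If $\varrho\ge s_0$, then by (3) this is at least $(N+1)^2\nu^2/\varrho\ge(N+1)|\nu|-\varrho/4$. If $\varrho<s_0$, then $|\nu|\le Ns_0$.

In both cases $\langle g,e_y-p\rangle\ge\varrho/4-N^{O(1)}/T$. The claim follows from $\varrho^2\le\sqrt K\varrho$.

#### A reduction for models (B) and (C)

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$, $\Xi=\Theta(x)\Pi$ and $\bar\theta=\Theta(x)\mathbf 1/K$. In each model we will choose a matrix $J=J(x)$ and a number $\zeta\le1$ with
$$\mathbf 1^\top J=0,\qquad\|J\|\le1/\sigma,\qquad\|J\Xi-\Pi\|\le\zeta.\tag{4}$$
Define
$$p=\mathbf 1/K+J(q-\bar\theta),\qquad r=q-\Theta p,\qquad\mu=\max_{i\ne j}|p_ip_j| .$$
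Then $\sum_ip_i=1$ and $\|p\|\le N$. Since $\theta_y-\bar\theta=\Xi e_y$, there is a vector $e'$ with $\|e'\|\le\zeta$ such that
$$J(\theta_y-q)=e_y+e'-p,\qquad(I-\Theta J)(\theta_y-q)=-\Theta e'-r.\tag{5}$$

Put $G^0=-4(I-\Theta J)^\top r-4K^2J^\top p$. By (5),
$$\langle G^0,\theta_y-q\rangle=4\langle r,r+\Theta e'\rangle-4K^2\langle p,e_y+e'-p\rangle .$$
Since $\|\Theta\|\le K$ and $\sum_ip_i=1$, we have
$$4\langle r,r+\Theta e'\rangle\ge2\|r\|^2-2K^2\zeta^2,\qquad-2\langle p,e_y-p\rangle=\|p-e_y\|^2-\sum_{i\ne j}p_ip_j .$$
Also $q-\theta_y=r+\Theta(p-e_y)$, so $\|q-\theta_y\|^2\le2\|r\|^2+2K^2\|p-e_y\|^2$. Together these give
$$\langle G^0,\theta_y-q\rangle\ge\|\theta_y-q\|^2-N^5(\mu+\zeta).\tag{6}$$
It remains to find a test that pays for $\mu$. Write $J_i$ for the $i$th row of $J$.

#### Model (B)

Take the pseudoinverse $J=\Xi^+$ and $\zeta=0$. Then $\Theta p$ is the orthogonal projection of $q$ onto the affine hull of the columns, so $\langle-r,\theta_y-q\rangle=\|r\|^2$. Define
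$$G^1=\sum_{s\in\mathcal S}\sum_i\omega_{is}\Big(-\frac rs+\sum_{j\ne i}\big(sNA\,J_i+B\,J_j\big)\Big).$$
In the term $(i,j,s)$, the polynomials of Lemma 3 are evaluated at
$$u=\frac{p_i}{N}=\frac{1+s\langle J_i,z\rangle}{N},\qquad v=\frac{p_j}{sN^2}=\frac{\langle J_j,z\rangle}{N^2},\qquad\tau=\tau_{ij}.$$
These are affine forms in $(z,x)$ of weight at most $1$, and $r/s=(I-\Xi\Xi^+)z$. Hence $\|G^1\|_{\mathcal H}\le N^{O(\log N)}\sqrt{\log T}$.

By (5) and Lemma 3(a), we may drop the terms containing $\mathbb I[y=i]$ and $\mathbb I[y=j]$, which gives
$$\langle G^1,\theta_y-q\rangle\ge\sum_{i,s}\omega_{is}\frac{\|r\|^2}s+\sum_{s}\sum_{i\ne j}c_{ijs},\qquad c_{ijs}=-\omega_{is}\,sN^2(uA+vB).\tag{7}$$

Let $i^*$ maximize $p_i$, so that $p_{i^*}\ge1/K$. Put $\varrho=\|q-\theta_{i^*}\|$ and $\xi=\max_{j\ne i^*}|p_j|$. Then $\xi\le N\varrho$ and $\mu\le N\xi\le N^2\varrho$. Every term therefore satisfies
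$$sN^2|uv|=|p_ip_j|/N\le N\varrho .$$

*Losses.* If $|v|\le1$, Lemma 3(b) gives $c_{ijs}\ge-N^{-19}\varrho|v|$.

If $|v|>1$, then $\|q-\theta_i\|\ge\sigma|p_j|\ge sN|v|$. Since $uv$ divides $A$ and $B$,
$$|c_{ijs}|\le N\varrho\cdot N^{O(\log N)}|v|^{O(\log N)}e^{-N^2v^2/2}\le N^{-19}\varrho/|v| .$$
The last step uses $|v|\le e^{v^2}$ and holds once $N$ exceeds an absolute constant.

For fixed $i,j$, either $v=0$ at every scale and the terms vanish, or $|v|$ runs through a geometric sequence of ratio $2$. In the latter case $\sum_s\min(|v|,1/|v|)\le4$. So the negative terms of (7) sum to at least $-4K^2N^{-19}\varrho\ge-\varrho/32$.

*Gain.* Suppose $\varrho\ge s_0$, and choose $s$ by (3) for $i^*$. If $\|r\|\ge\varrho/2$, the first sum in (7) is at least $\varrho/16$.

Otherwise, the identity $q-\theta_{i^*}=r+\sum_{j\ne i^*}p_j(\theta_j-\theta_{i^*})$ gives $\xi\ge\varrho/(2K^{3/2})\ge s/N^2$. Take $j\ne i^*$ with $|p_j|=\xi$. The term $(i^*,j,s)$ has $u\ge N^{-2}$ and $N^{-4}\le|v|\le1$. By Lemma 3(b), $c_{i^*js}\ge sN^2/2\ge\varrho$.

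Thus $32\langle G^1,\theta_y-q\rangle$ is at least $\varrho$ when $\varrho\ge s_0$, and at least $-\varrho$ always. In both cases it is at least $\varrho-2s_0$. By (6) and $\mu\le N^2\varrho$, the test $G=G^0+32N^7G^1$ satisfies the lemma, with error $2N^7s_0\le N^{O(1)}/T$.

#### Model (C)

Since $\|\Theta\|\le K$, we may assume $\kappa\le N$. Let
$$Y=\Pi-\frac{\Xi^\top\Xi}{(\kappa\sigma)^2},\qquad m=\lceil13\kappa^2\ln N\rceil,\qquad J=\frac1{(\kappa\sigma)^2}\sum_{l=0}^{m-1}Y^l\,\Xi^\top .$$
The symmetric matrix $Y$ annihilates $\mathbf 1$ and has eigenvalues in $[0,1-\kappa^{-2}]$. Telescoping gives $J\Xi=\Pi-Y^m$, and hence $J=(\Pi-Y^m)\Xi^+$. So (4) holds with $\zeta=N^{-13}$. The entries of $J$ are polynomials in $x$ of degree $O(m)$ and weight $N^{O(m)}$.

Let $G^1=\sum_{i\ne j}(A\,J_i+B\,J_j)$, with $A,B$ evaluated at $(p_i/N,\,p_j/N,\,\tau_{ij})$. By (5) and both parts of Lemma 3,
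$$\langle G^1,\theta_y-q\rangle\ge N\sum_{i\ne j}\Psi\big(p_i/N,\,p_j/N,\,\tau_{ij}\big)\ge N\,\mathbb I[\mu\ge N^{-7}]-N^{-17}.$$
Since $\mu\le N^2$, this gives $N\langle G^1,\theta_y-q\rangle\ge\mu-2N^{-7}$. By (6), the test $G=G^0+N^6G^1$ has error at most $N^5(2N^{-7}+N^{-13})\le1/N\le\varepsilon$.

This test is a polynomial in $(q/\sqrt K,x)$ of degree $O(m\log N)$ and weight $N^{O(m\log N)}$. Its norm is therefore $\exp(O(m\log^2N))=\exp(O(\kappa^2\log^3N))$. ∎

### A.5 Proof of Theorem 5

Take $G$ from Lemma 4. At most $2R_H$ rounds have hinge loss above $1/2$. In such a round, $\|\theta^t-q^t\|^2\le K$, and the reproducing property gives $|\langle G(q^t,x^t),\theta^t-q^t\rangle|\le\sqrt{K\Lambda}\,\|G\|_{\mathcal H}$. Applying Lemma 4 to the other rounds and then Lemma 2,
$$\mathbb E[\mathcal E]\le\varepsilon T+C+\|G\|_{\mathcal H}K\sqrt{2\Lambda T/\gamma}+2\big(K+\sqrt{K\Lambda}\,\|G\|_{\mathcal H}\big)\mathbb E[R_H].$$
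Now $\Lambda=O(K\log T)$ and $\sqrt{T/\gamma}=T^{2/3}$. Absorbing powers of $K$ into $C$ proves the first inequality.

If $\hat y^t\ne y^t$, coordinates $y^t$ and $\hat y^t$ of $\theta^t-q^t$ differ by at least $\Delta$. So $\|\theta^t-q^t\|^2\ge\Delta^2/2$, and
$$\hat M:=\sum_t\mathbb I[\hat y^t\ne y^t]\le2\mathcal E/\Delta^2.\tag{8}$$
Exploration adds at most $\gamma T=T^{2/3}$ expected mistakes. ∎

### A.6 Proofs of the Corollaries

Corollary 5.1 is the case $R_H=0$ of Theorem 5. For Corollary 5.2, apply the theorem with $\varepsilon\Delta^2/4$ in place of $\varepsilon$.

For Corollary 5.3, predict $\hat y^t$ without exploration. Let $h^t$ be the indicator vector of the noisy label minus $q^t$, and take $\Gamma=\Lambda TK$. Lemmas 1 and 2 then hold with $\gamma$ replaced by $1$, which gives the first statement.

For the second statement, $\|I-\Theta(x)\|_{1\to1}\le2\rho$. Take $J=\Pi\sum_{l<m}(I-\Theta(x))^l$. Then
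$$\|J\|\le\frac{\sqrt K}{1-2\rho},\qquad\|J\Xi-\Pi\|=\|\Pi(I-\Theta)^m\Pi\|\le\sqrt K(2\rho)^m .$$
So (4) holds with $\sigma=(1-2\rho)/\sqrt K$, $\zeta=N^{-13}$ and $m=O(\log N/(1-2\rho))$. The entries of $J$ again have degree $O(m)$ and weight $N^{O(m)}$. The rest of the proof for model (C) uses nothing else about $J$. ∎

### A.7 Proof of Theorem 6

Let $\hat T_j$ be the number of rounds with $\hat y^t=j$. By convexity,
$$\sum_j\hat T_j\|\hat\theta_j-\theta_j\|^2\le\sum_t\|q^t-\theta_{\hat y^t}\|^2\le\mathcal E+K\hat M .$$
Since $\sum_j(T_j-\hat T_j)_+\le\hat M$, replacing $\hat T_j$ by $T_j$ adds at most $K\hat M$. Now apply (8). ∎
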